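# The Compositional Ways of Learning from What's Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs showed that Jeffrey's update rule decreases the Kullback-Leibler divergence between evidence and prediction. We determine all update rules that decrease some error, among the continuous rules that respect sequential and parallel composition and treat partitions and reversible channels in the standard way. The rules may be non-linear and the error function is arbitrary. Classically there is one rule for each real number $\alpha$, and it decreases the Rényi divergence of order $\alpha$. This rule has such an extension to quantum channels if and only if $\alpha\notin(\frac12,1)$, and the extension is unique. In particular there is exactly one quantum Jeffrey rule of this kind. It is computed by a Schur decomposition and differs from the Petz map. We also answer a question of Jacobs: on three or more outcomes, Kullback-Leibler divergence is, up to monotone rescaling, the only continuous error that Jeffrey's rule never increases.

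## 1 Introduction

A learner who improves by correcting mistakes needs a way to measure mistakes and a way to revise beliefs. Usually a designer picks the first and derives the second. This paper shows that there is very little to pick, once revision has to respect the way in which models are built from parts.

The setting is that of Jacobs [13, 14]. A prior state $\sigma$ and a channel $c$ produce a prediction $c(\sigma)$. The prediction meets an evidence state $\tau$, and the prior is replaced by a posterior $\sigma'$. Jeffrey's rule obtains $\sigma'$ by sending $\tau$ through the Bayesian inverse of $c$. The main theorem of [14] says that this decreases the Kullback-Leibler divergence between $\tau$ and the prediction. Jacobs calls this learning from what's wrong. Pinzón and Palamidessi [23] later derived the theorem from the theory of Expectation Maximisation. It leaves open how special this pair of a rule and a divergence is. Remark 1 of [14] asks which other divergences decrease, and excludes total variation distance. One may equally ask which other rules decrease anything.

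In quantum probability these questions have led to competing proposals. Parzygnat and Buscemi [22] axiomatised Bayesian inversion in terms of composition. Surace, Li and Buscemi [24] proved that the Petz map is the only involutive, compositional choice of a reverse *channel*. Murk, Tan, Müller and Šafránek [21] extended Jacobs' theorem to the Petz map of a measurement. They also showed that for general channels the Petz map can increase Umegaki's relative entropy, and they proposed another update, whose monotonicity they state as a conjecture. A further quantum Jeffrey rule, non-linear in the evidence, appears in [2].

We ask for composition and error reduction together. We do not require the update to be linear in the evidence. We prescribe no error function, and assume no continuity, additivity or data processing for it. Our main result (Theorem 2) is:

> The compositional quantum update rules that learn from what's wrong form an explicit family $J^\alpha$, with exactly one member for each real $\alpha\le\frac12$ and each real $\alpha\ge1$.

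The error functions come out of the proof. They are the sandwiched Rényi divergences [20, 25], with the prediction as first argument, together with their continuation to negative orders and two limits. Jeffrey's rule sits at the endpoint $\alpha=1$. Its quantum extension is non-linear, and it follows that the Petz rule admits no error function at all. Theorem 3 adds that each rule determines its own error, which answers the question from [14].

Several ingredients are known. The classical rules $J^\alpha$ are normalised forms of multiplicative updates whose monotonicity is established in [4, 5]. The quantum rule $J^0$ is a mirror descent step, see e.g. [11]. Updating by pulling back an error gradient and then inverting it is the idea behind the request maps of [7]. The resulting equation also occurs as a condition for equality in data processing [6]. The divergence that we need at $\alpha=1$ was computed as a limit by Audenaert and Datta [1]. The contributions here are the classification, the exact range of $\alpha$, the quantum Jeffrey rule with its monotonicity, and the converse to Jacobs' theorem.

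Section 2 fixes the setting and Section 3 classifies the classical rules. Section 4 constructs the quantum rules, proves that they decrease divergence, and states the main theorem. Section 5 shows that a rule determines its error, and Section 6 relates this to predictive coding. The uniqueness half of the main theorem is proved in the appendix.

## 2 Preliminaries on states, channels and update rules

A *system* is a finite-dimensional C\*-algebra, viewed as an algebra of block-diagonal matrices with the usual trace. A finite set $X$ gives the *classical* system $\mathbb C^X$, also written $X$. A *qubit* is the system of $2\times2$ matrices. States always have full support: a *state* of $A$ is a positive definite element of trace one. We write $\mathcal D(A)$ for the set of states.

A *channel* $c\colon A\to B$ is a completely positive, trace-preserving map that sends states to states. Between classical systems it is a family of distributions $c(x)$ under which each output is possible for some input. Predicate transformation is the adjoint $c^*\colon B\to A$, given by $\operatorname{tr}(c(\rho)\,b)=\operatorname{tr}(\rho\,c^*(b))$. It preserves the unit and positive definiteness.

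An *update rule* $U$ assigns a posterior $U_c(\sigma,\tau)\in\mathcal D(A)$ to each channel $c\colon A\to B$, prior $\sigma\in\mathcal D(A)$ and evidence $\tau\in\mathcal D(B)$. We call it *compositional* when it satisfies the following requirements.

* **(U1) Sharp cases.** Let $P_y$ be non-zero projections that add up to $1$ and commute with $\sigma$, and let $c(\rho)(y)=\operatorname{tr}(P_y\rho)$. Then
$$U_c(\sigma,\tau)=\sum_y\tau(y)\,\frac{P_y\sigma}{\operatorname{tr}(P_y\sigma)}.$$
If $c(\rho)=u\rho u^*$ for a unitary $u\in A$, then $U_c(\sigma,\tau)=u^*\tau u$.
* **(U2) Sequential composition.** $U_{d\circ c}(\sigma,\tau)=U_c\big(\sigma,\,U_d(c(\sigma),\tau)\big)$.
* **(U3) Parallel composition.** $U_{c\otimes d}(\sigma\otimes\rho,\tau\otimes\upsilon)=U_c(\sigma,\tau)\otimes U_d(\rho,\upsilon)$.
* **(U4) Continuity.** For fixed $A$ and $B$, the posterior is continuous in $(c,\sigma,\tau)$.

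A *classical* rule is defined in the same way, on classical systems only. There (U1) is Jeffrey's original prescription for evidence about a partition.

Fix evidence $\tau\in\mathcal D(B)$. A *step* $\omega\rightsquigarrow\omega'$ is a pair of different states of $B$ such that
$$\omega=c(\sigma)\qquad\text{and}\qquad\omega'=c\big(U_c(\sigma,\tau)\big)$$
for some channel $c$ into $B$ and some prior $\sigma$. A *chain* is a non-empty finite sequence of consecutive steps, and a *cycle* is a chain that ends where it began.

We say that $U$ *learns from what's wrong* if for each $B$ and $\tau$ there is a function $W\colon\mathcal D(B)\to\mathbb R$ with $W(\omega')<W(\omega)$ for every step. As in [14], the error compares the prediction with the evidence, and does not see the model behind the prediction. A rule that learns from what's wrong has no cycles.

## 3 Classical updating, via power means

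For $\alpha\in\mathbb R$ and a classical channel $c\colon X\to Y$, put $\omega=c(\sigma)$ and
$$J^\alpha_c(\sigma,\tau)(x)\;\propto\;\sigma(x)\cdot\Big(\sum_y c(x)(y)\,\Big(\frac{\tau(y)}{\omega(y)}\Big)^{\alpha}\Big)^{1/\alpha}.\tag{1}$$
For $\alpha=0$ the power mean is read as a geometric mean. The rule $J^1$ is Jeffrey's rule.

**Example 1.** Take a fair bit, a channel that flips it with probability $\frac14$, and evidence $\frac9{10}|0\rangle+\frac1{10}|1\rangle$. The posterior odds on $0$ are $\frac73$ for $J^1$, they are $\frac{25}9$ for $J^{1/2}$, and $3$ for $J^0$.

**Theorem 1.** *The compositional classical rules are precisely the rules $J^\alpha$ with $\alpha\in\mathbb R$. They are pairwise different.*

The proof reduces the problem to the classical theory of associative means [10]. We use that theory in the form of the Herstein-Milnor theorem [12]. It concerns a total preorder $\succeq$ on a convex set with two properties. First, the sets of $t\in[0,1]$ with $t\mu+(1-t)\nu\succeq\xi$ and with $\xi\succeq t\mu+(1-t)\nu$ are closed. Second, $\mu\sim\mu'$ implies $\frac12\mu+\frac12\nu\sim\frac12\mu'+\frac12\nu$. Such a preorder is represented by an affine function, unique up to positive affine rescaling.

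**Proof.** The rules differ because power means of non-constant functions increase strictly with $\alpha$. Their compositionality is shown in Subsection 4.1.

Let $U$ be compositional. For $h\colon Y\to\mathbb R$, take evidence proportional to $c(\sigma)\,e^h$ and write the posterior as proportional to $\sigma\,e^{T_{c,\sigma}h}$. Both $h$ and $T_{c,\sigma}h$ are taken modulo additive constants. Requirements (U1)–(U3) become
$$T_{f,\sigma}h=h\circ f,\qquad T_{d\circ c,\sigma}=T_{c,\sigma}\circ T_{d,c(\sigma)},\qquad T_{c\otimes d,\sigma\otimes\rho}(h\oplus k)=T_{c,\sigma}h\oplus T_{d,\rho}k,$$
where $f$ is a surjective function and $(h\oplus k)(y,z)=h(y)+k(z)$.

Let $\mu_x$ be the law of $h$ under $c(x)$. It is a finitely supported distribution on $\mathbb R$, and any finite list of such distributions arises in this way.

First, $\mu_x=\mu_{x'}$ implies $Th(x)=Th(x')$. Indeed, view $h$ as a surjection onto $h(Y)$ and let $\iota\colon h(Y)\to\mathbb R$ be the inclusion. Then $T_{c,\sigma}h=T_{h\circ c,\sigma}\iota$. The channel $h\circ c$ factors through the surjection $f$ that identifies $x$ and $x'$, so $T_{c,\sigma}h$ factors through $f$ too.

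Next, $Th(x)-Th(x')$ depends only on the pair $(\mu_x,\mu_{x'})$. Suppose that other data $d,\rho,k$ give the same pair of laws at points $z,z'$. In the parallel composite, both $(x,z')$ and $(x',z)$ have the convolution $\mu_x*\mu_{x'}$ as law. Hence $Th(x)+Tk(z')=Th(x')+Tk(z)$, as claimed.

Let $m(\mu)$ be this difference for the pair $(\mu,\delta_0)$. Then always $Th(x)=m(\mu_x)$, up to a constant. The three equations for $T$ give
$$m(\delta_a)=a,\qquad m\Big(\sum_ip_i\mu_i\Big)=m\Big(\sum_ip_i\delta_{m(\mu_i)}\Big),\qquad m(\mu*\nu)=m(\mu)+m(\nu).$$
For the middle equation, compose $c(0)=|0\rangle$, $c(1)=\sum_{i\ge1}p_i|i\rangle$ with $d(0)=\delta_0$, $d(i)=\mu_i$. The function $t\mapsto m(t\mu+(1-t)\nu)$ is continuous on $[0,1]$, by (U4) for a channel with the four laws $\delta_0,\mu,\nu,t\mu+(1-t)\nu$.

So the preorder defined by $m$ satisfies the Herstein-Milnor conditions. We get a strictly increasing $\phi$ with $\phi(0)=0$ and $\phi(m(\mu))=\sum_a\mu(a)\phi(a)$. Convolution with $\delta_t$ preserves the preorder. By uniqueness, $\phi(a+t)=k(t)\phi(a)+\phi(t)$ for some $k(t)>0$. Symmetry in $a$ and $t$ gives $k=1+\kappa\phi$ for a constant $\kappa$.

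If $\kappa=0$ then $\phi$ is additive and monotone, hence linear, and $U=J^0$. Otherwise $k$ is strictly monotone with $k(a+t)=k(a)k(t)$. Then $k(a)=e^{\alpha a}$ for some $\alpha\neq0$, and $U=J^\alpha$. $\square$

## 4 Quantum updating, decreasing divergence

### 4.1 Divergences and error signals

Throughout we write
$$\beta=1-\alpha\qquad\text{and, if }\alpha\ne1,\qquad\gamma=\alpha/\beta,\quad\text{so that }\gamma+1=1/\beta.$$
For $x\ge0$ let $\{x>s\}$ be the span of the eigenvectors of $x$ with eigenvalue above $s$. Given $\tau$, let $\det_s$ be the determinant of the compression to $\{\tau>s\}$, with value $1$ on the zero space. Define
$$\begin{aligned}
D_\alpha(\tau,\omega)&=\frac{\ln Q_\alpha(\tau,\omega)}{\alpha(\alpha-1)},\qquad Q_\alpha(\tau,\omega)=\operatorname{tr}\big[(\tau^{\gamma/2}\omega\,\tau^{\gamma/2})^\beta\big]\qquad(\alpha\ne0,1),\\
D_0(\tau,\omega)&=\operatorname{tr}\big(\omega(\ln\omega-\ln\tau)\big),\\
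D_1(\tau,\omega)&=\operatorname{tr}(\tau\ln\tau)+\int_0^\infty\ln{\det}_s(\omega^{-1})\,ds.
\end{aligned}$$
For commuting states $Q_\alpha=\operatorname{tr}(\tau^\alpha\omega^\beta)$, so that $\alpha D_\alpha$ is the Rényi divergence of order $\alpha$. In that case $D_1$ is the Kullback-Leibler divergence.

For $\alpha=1$ we need one more operation. For invertible $g$ and $x\ge0$, put
$$g\star x=\int_0^\infty\Pi\big(g\{x>s\}\big)\,ds,$$
where $\Pi$ denotes orthogonal projection. Thus $g\star x$ has the eigenvalues of $x$, and $\{g\star x>s\}=g\{x>s\}$. This is a group action, and $g\star x=x$ when $g$ commutes with $x$.

The action is jointly continuous by dominated convergence, since the integrand is continuous at $(g,x)$ whenever $s$ is not an eigenvalue of $x$. It also preserves tensor products, because $\{x\otimes y>s\}$ is the sum of the spaces $\{x\ge a\}\otimes\{y\ge b\}$ over eigenvalues with $ab>s$.

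For $\alpha\neq0$ define
$$G_\alpha(\tau,\omega)=\omega^{-1/2}\,\Theta\,\omega^{-1/2},\qquad\Theta=\begin{cases}(\omega^{1/2}\tau^\gamma\omega^{1/2})^\beta/Q_\alpha(\tau,\omega)&\alpha\ne1,\\ \omega^{-1/2}\star\tau&\alpha=1.\end{cases}$$
Here $\Theta$ is a state. The identity $(xx^*)^\beta=x(x^*x)^{\beta-1}x^*$ gives, for $\alpha\ne0,1$,
$$G_\alpha(\tau,\omega)=\tau^{\gamma/2}\big(\tau^{\gamma/2}\omega\,\tau^{\gamma/2}\big)^{-\alpha}\tau^{\gamma/2}\big/Q_\alpha(\tau,\omega).\tag{2}$$
For $Z>0$ and a projection $P$, the projection onto the range of $Z^{1/2}P$ is $Z^{1/2}(PZP)^{-1}Z^{1/2}$, with the inverse taken on the range of $P$. Hence
$$\omega\,G_1(\tau,\omega)\,\omega=\int_0^\infty(P_s\,\omega^{-1}P_s)^{-1}\,ds,\qquad P_s=\Pi\{\tau>s\}.\tag{3}$$
Finally put
$$E_\alpha=\frac{G_\alpha-1}{\alpha}\quad(\alpha\ne0),\qquad E_0(\tau,\omega)=\ln\tau-\ln\omega+D_0(\tau,\omega)\cdot1 .$$

**Lemma 1.** *For each real $\alpha$ the following hold.*

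1. *The map $\tau\mapsto E_\alpha(\tau,\omega)$ is a bijection from $\mathcal D(B)$ to the set of self-adjoint $E$ with $\operatorname{tr}(\omega E)=0$ and $1+\alpha E>0$. This map and its inverse are continuous, jointly with $\omega$.*
2. *$E_\alpha$ is covariant under unitary conjugation. For commuting states and $\alpha\neq0$ one has $G_\alpha\propto\tau^\alpha\omega^{-\alpha}$. With $E=E_\alpha(\tau,\omega)$ and $E'=E_\alpha(\tau',\omega')$,*
$$E_\alpha(\tau\otimes\tau',\omega\otimes\omega')=E\otimes1+1\otimes E'+\alpha\,E\otimes E'.\tag{4}$$
3. *The differential of $D_\alpha(\tau,-)$ on states is $v\mapsto-\operatorname{tr}(v\,E_\alpha(\tau,\omega))$. For $\alpha\ne0$, the function $\alpha D_\alpha(\tau,-)$, extended by its formula to all positive definite elements, has gradient $-G_\alpha(\tau,\omega)$ at a state $\omega$.*
4. *$D_\alpha(\tau,-)$ vanishes at $\tau$. At every other state it has a positive derivative in the direction away from $\tau$. For $\alpha\ge1$ it tends to infinity at the boundary of $\mathcal D(B)$.*

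**Proof.** 1. The map $\tau\mapsto\Theta$ is a bijection on states. Its inverse is $\tau\propto(\omega^{-1/2}\Theta^{1/\beta}\omega^{-1/2})^{1/\gamma}$, or $\tau=\omega^{1/2}\star\Theta$ for $\alpha=1$. For $\alpha=0$ the required inverse is $\tau\propto\exp(\ln\omega+E)$.

2. This is read off from the definitions. Equation (4) says that $G_\alpha$ is multiplicative and $E_0$ is additive.

3. For $\alpha\neq1$, use (2) and the fact that $\operatorname{tr}f(x)$ has gradient $f'(x)$. For $\alpha=1$, the gradient with respect to $Z=\omega^{-1}$ is the right side of (3). Now use $dZ=-\omega^{-1}(d\omega)\,\omega^{-1}$.

4. The state $\tau$ is a critical point, because $E_\alpha(\tau,\tau)=0$. So it suffices that $D_0$, $D_1$ and $Q_\alpha/(\alpha(\alpha-1))$ are strictly convex in $\omega$. For the first and the last this is strict convexity of trace functions, since $\alpha(\alpha-1)=\beta(\beta-1)$. For $D_1$, the Schur complement $(P_s\omega^{-1}P_s)^{-1}$ is concave in $\omega$, so $\ln\det_s(\omega^{-1})$ is convex. For small $s$ it is the strictly convex function $-\ln\det\omega$. That term blows up at the boundary, and the other terms of the integral are non-negative. For $\alpha>1$ the blow-up follows from $\beta<0$. $\square$

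The sets in point 1 are respected by $c^*$. We can therefore define an update rule $J^\alpha$, for all channels, by
$$E_\alpha\big(J^\alpha_c(\sigma,\tau),\,\sigma\big)=c^*\big(E_\alpha(\tau,c(\sigma))\big).\tag{5}$$
On classical systems this is (1).

This rule is compositional. Requirement (U2) follows from $(d\circ c)^*=c^*\circ d^*$, requirement (U3) from (4), and (U4) from Lemma 1(1). The unitary case of (U1) is covariance. In the other case $c^*$ is a homomorphism. The prescribed posterior $\sigma'$ commutes with $\sigma$ and has $\sigma'\sigma^{-1}=c^*(\tau/c(\sigma))$, so it solves (5).

### 4.2 The rules that learn from what's wrong

We use two published inequalities. The first is data processing: for each channel $\Psi$,
$$D_\alpha(\Psi(\tau),\Psi(\omega))\le D_\alpha(\tau,\omega)\qquad\text{if }\alpha\le\tfrac12\text{ or }\alpha\ge2.\tag{6}$$
For $\alpha=0$ this is due to Lindblad [19]. For the other $\alpha\le\frac12$ it is the inequality for the sandwiched divergence of order $\beta\ge\frac12$, see [3, 8]. For $\alpha\ge2$ it is the case $z=\alpha-1$ of the theorem on $\alpha$-$z$ divergences in [26]. On classical systems (6) holds for every $\alpha$.

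The second is the Lieb-Ruskai inequality [17]:
$$c(\sigma)\,c(\rho)^{-1}\,c(\sigma)\le c(\sigma\rho^{-1}\sigma).\tag{7}$$

**Proposition 2.** *If $\alpha\notin(\frac12,1)$, every step of $J^\alpha$ strictly decreases $D_\alpha(\tau,-)$. For classical channels this holds for all $\alpha$.*

**Proof.** Write $\omega=c(\sigma)$, $\sigma'=J_c^\alpha(\sigma,\tau)$ and $\omega'=c(\sigma')$. Assume $\omega'\ne\omega$, so that $D_\alpha(\sigma',\sigma)>0$. For $\alpha\ne0$ put $G=G_\alpha(\tau,\omega)$ and $R=c^*(G)=G_\alpha(\sigma',\sigma)$.

*First case: (6) is available and $\alpha\ne1$.* We show that for every state $\rho$,
$$D_\alpha(\tau,c(\rho))-D_\alpha(\tau,\omega)\;\le\;D_\alpha(\sigma',\rho)-D_\alpha(\sigma',\sigma).\tag{8}$$
Taking $\rho=\sigma'$ then gives the result.

For $\alpha=0$ the left side equals $D_0(\omega,c(\rho))-\operatorname{tr}\big((\rho-\sigma)\,c^*E_0(\tau,\omega)\big)$. The right side equals $D_0(\sigma,\rho)-\operatorname{tr}\big((\rho-\sigma)E_0(\sigma',\sigma)\big)$. So (8) follows from (5) and (6).

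For $\alpha\ne0$ put
$$a=\sigma'^{\gamma/2}\sigma\,\sigma'^{\gamma/2},\qquad b=\tau^{\gamma/2}\omega\,\tau^{\gamma/2},\qquad k=\frac{a^{-\alpha/2}\sigma'^{\gamma/2}}{\sqrt{\operatorname{tr}a^\beta}},\qquad l=\frac{b^{-\alpha/2}\tau^{\gamma/2}}{\sqrt{\operatorname{tr}b^\beta}}.$$
By (2) we have $k^*k=R$ and $l^*l=G$. Since $c^*(G)=R$, the completely positive map $\Psi$ with $\Psi(kxk^*)=l\,c(x)\,l^*$ preserves the trace. Moreover $k\sigma k^*=a^\beta/\operatorname{tr}a^\beta$ and $l\omega l^*=b^\beta/\operatorname{tr}b^\beta$. Using $\beta\gamma=\alpha$ we get
$$Q_\alpha(k\sigma k^*,k\rho k^*)=\frac{Q_\alpha(\sigma',\rho)}{Q_\alpha(\sigma',\sigma)},\qquad Q_\alpha(l\omega l^*,l\,c(\rho)\,l^*)=\frac{Q_\alpha(\tau,c(\rho))}{Q_\alpha(\tau,\omega)}.$$
By homogeneity (6) also holds for an unnormalised second argument. Applied to $\Psi$ it is exactly (8).

*Second case: $1\le\alpha\le2$.* As a function of $Z=\omega^{-1}$, the quantity $\alpha D_\alpha(\tau,\omega)$ is concave. For $\alpha>1$ it is a positive multiple of the logarithm of the concave function $\operatorname{tr}[(\tau^{-\gamma/2}Z\tau^{-\gamma/2})^{\alpha-1}]$. For $\alpha=1$ it is a constant plus an integral of log-determinants, and it is strictly concave. Its gradient is $\omega G\omega$, by Lemma 1(3). With (7) we obtain
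$$\alpha D_\alpha(\tau,\omega')-\alpha D_\alpha(\tau,\omega)\;\le\;\operatorname{tr}(G\,\omega\,\omega'^{-1}\omega)-1\;\le\;\operatorname{tr}(\sigma R\sigma\,\sigma'^{-1})-1.\tag{9}$$

For $\alpha=1$ the first inequality is strict. Put $P_s=\Pi\{\sigma'>s\}$. By (3) and $(P_s\sigma^{-1}P_s)^{-1}\le P_s\sigma P_s$,
$$\operatorname{tr}(\sigma R\sigma\,\sigma'^{-1})\le\int_0^\infty\operatorname{tr}(\sigma P_s\sigma'^{-1})\,ds=\operatorname{tr}\sigma=1 .$$

For $1<\alpha\le2$ take $a$ as above and put $\varphi(t)=\operatorname{tr}(a^t\sigma'^{\,1-t/\beta})$. By spectral decomposition $\varphi$ is a non-negative combination of exponentials, so it is convex. Also $\varphi(0)=\varphi(1)=1$ and $0\le\beta+1<1$. So (2) gives
$$\operatorname{tr}(\sigma R\sigma\,\sigma'^{-1})=\frac{\varphi(\beta+1)}{Q_\alpha(\sigma',\sigma)}\le\frac1{Q_\alpha(\sigma',\sigma)}<1.$$
In both situations the left side of (9) is negative. $\square$

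The second argument is needed because $D_\alpha$ violates data processing for $1\le\alpha<2$, see [1]. We can now state the main result.

**Theorem 2.** *For a compositional update rule $U$ the following are equivalent.*

1. *$U$ learns from what's wrong.*
2. *$U$ has no cycles.*
3. *$U=J^\alpha$ for some real $\alpha$ with $\alpha\le\frac12$ or $\alpha\ge1$.*

The implication from 1 to 2 is immediate, and the one from 3 to 1 is Proposition 2. The implication from 2 to 3 is proved in the appendix.

### 4.3 The quantum Jeffrey rule

By Theorem 2, the rule $J^1$ is the only compositional extension of Jeffrey's rule that learns from what's wrong. With $R=c^*(G_1(\tau,c(\sigma)))$, its posterior is
$$\sigma'=\sigma^{1/2}\star(\sigma^{1/2}R\,\sigma^{1/2}).$$
Classically this is the product $\sigma R$. In general that product has positive eigenvalues but is not self-adjoint. The formula then says: *bring $\sigma R$ into upper triangular Schur form, with decreasing eigenvalues, and erase the entries above the diagonal.*

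**Example 2.** Take a qubit with prior $\sigma=\operatorname{diag}(\frac45,\frac15)$, measured in the basis $|\pm\rangle$. The prediction is uniform. For evidence $\frac{21}{32}|+\rangle+\frac{11}{32}|-\rangle$ we get
$$R=\begin{pmatrix}1&5/16\\5/16&1\end{pmatrix},\qquad\sigma R=\begin{pmatrix}4/5&1/4\\1/16&1/5\end{pmatrix}.$$
The posterior has eigenvalues $\frac{33}{40}$ and $\frac7{40}$, with leading eigenvector $(10,1)$. It predicts $+$ with probability $\frac{57}{101}$, and the divergence drops from about $0.050$ to $0.018$. The Petz posterior $\sigma^{1/2}R\sigma^{1/2}$ has the same eigenvalues, but its leading eigenvector is $(5,1)$.

**Remark 1.** The rule $J^1$ is not affine in the evidence. If it were, then $G_1(-,\omega)$ would be affine, as one sees by taking a channel $c$ with classical domain and injective $c^*$. On a qubit this would give $\omega^{-1/2}\star\tau+\omega^{-1/2}\star(1-\tau)=1$, which fails unless $\omega$ and $\tau$ commute.

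Hence every compositional extension of Jeffrey's rule that is given by reverse channels has a cycle. This covers the Petz map and its rotated versions. The failure of monotonicity found in [21] therefore cannot be repaired by choosing another error function.

## 5 One rule, one objective

We first isolate what makes (5) useful. An *error signal of order $\alpha$* for a rule $U$ is a continuous assignment of self-adjoint elements $E(\tau,\omega)\in B$, for all systems $B$, such that:

* **(E1)** $\operatorname{tr}(\omega E(\tau,\omega))=0$, and $E=E_\alpha$ on classical systems;
* **(E2)** $E(U_c(\sigma,\tau),\sigma)=c^*(E(\tau,c(\sigma)))$;
* **(E3)** $E$ satisfies the product formula (4).

Thus $E_\alpha$ is an error signal for $J^\alpha$. Fix $\tau$. The *gain* of a piecewise $C^1$ path of states $(\omega_t)_{0\le t\le1}$ is the function $t\mapsto\operatorname{tr}(\dot\omega_t\,E(\tau,\omega_t))$. By (E1) and (E3), gains add under tensor products.

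**Lemma 3.** *Let $U$ have an error signal.*

1. *If a path has positive gain everywhere, including on both sides of its corners, then there is a chain from $\omega_0$ to $\omega_1$. It uses only channels with a two-element classical domain.*
2. *If the gain has a positive integral, then there are classical states $\upsilon,\rho$ and a chain from $\omega_0\otimes\rho$ to $\omega_1\otimes\rho$, for evidence $\tau\otimes\upsilon$.*

**Proof.** 1. Let $v$ be self-adjoint and traceless with $g=\operatorname{tr}(vE(\tau,\omega))>0$. For small $r>0$, take the channel $e(\pm)=\omega\pm rv$ with uniform prior. It predicts $\omega$, and $e^*E(\tau,\omega)=\pm rg$. By (E1) and (E2) the posterior weights are proportional to $w_\pm=(1\pm\alpha rg)^{1/\alpha}$, read as $e^{\pm rg}$ if $\alpha=0$. The new prediction is $\omega+s(r)v$, where
$$s(r)=r\,\frac{w_+-w_-}{w_++w_-}>0 .$$
The function $s$ is continuous and tends to $0$ with $r$. So for each compact set of such pairs $(\omega,v)$ there is an $s_0>0$ with $\omega\rightsquigarrow\omega+sv$ for all $0<s\le s_0$.

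We may assume that the path is $C^1$. Apply the above to a compact neighbourhood of the pairs $(\omega_t,\dot\omega_t)$. For large $n$ it contains all pairs $\big(\omega_{i/n},\,n(\omega_{(i+1)/n}-\omega_{i/n})\big)$, and $1/n\le s_0$. Thus $\omega_{i/n}\rightsquigarrow\omega_{(i+1)/n}$ for each $i$.

2. Let $f$ be the gain and $I>0$ its integral. Take a bit with uniform evidence $\upsilon_0$ and prediction $\rho_p=(p,1-p)$. The function $\lambda(p)=-D_\alpha(\upsilon_0,\rho_p)$ has a positive derivative on $(0,\frac12)$. For large $n$ we can define $p_t\in(0,\frac12)$ by
$$n\lambda(p_t)=n\lambda(\tfrac14)+It-\int_0^tf .$$
Then $p_0=p_1=\frac14$, and the path $\omega_t\otimes\rho_{p_t}^{\otimes n}$ has constant gain $I$. Apply point 1. $\square$

**Theorem 3.** *Consider the rule $J^\alpha$ with evidence $\tau\in\mathcal D(B)$.*

1. *Let $\alpha\ge1$ and $\dim B\ge3$. There is a chain from $\omega$ to $\omega'$ if and only if $D_\alpha(\tau,\omega')<D_\alpha(\tau,\omega)$. A continuous $W\colon\mathcal D(B)\to\mathbb R$ is increased by no step if and only if it is a non-decreasing function of $D_\alpha(\tau,-)$.*
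2. *Let $\alpha\notin(\frac12,1)$. Then $D_\alpha(\tau,\omega')<D_\alpha(\tau,\omega)$ if and only if, for some classical states $\upsilon,\rho$, there is a chain from $\omega\otimes\rho$ to $\omega'\otimes\rho$ with evidence $\tau\otimes\upsilon$.*

*Both statements also hold for the classical rules, the second one for every real $\alpha$.*

**Proof.** 1. Chains decrease $D_\alpha$ by Proposition 2. Conversely, let $D_\alpha(\tau,\omega')<D_\alpha(\tau,\omega)$. If $\omega'=\tau$, the identity channel gives a step.

Otherwise we use Lemma 1(4). For each traceless self-adjoint unit direction $v$ and each $\ell>0$, exactly one state $p(v,\ell)$ on the ray from $\tau$ in direction $v$ has divergence $\ell$. The map $p$ is $C^1$ by the implicit function theorem. The sphere of directions is connected, since $\dim B\ge3$. So $\omega$ is joined to $\omega'$ by a $C^1$ path $p(v_t,\ell_t)$ with $\dot\ell_t<0$. Its gain is $-\dot\ell_t$, and Lemma 3(1) gives a chain.

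If no step increases $W$, it follows that $W(\omega')\le W(\omega)$ whenever $\omega'$ has smaller divergence than $\omega$. For equal divergences, move $\omega$ slightly away from $\tau$ and use continuity. So $W$ is a non-decreasing function of the divergence. The converse is Proposition 2.

2. Use Lemma 3(2) in one direction. In the other, use Proposition 2 and the additivity of $D_\alpha$ under tensor products, which follows from the additivity of gains. $\square$

**Remark 2.** For $\alpha=1$ and classical $B$, this answers the question in [14, Remark 1]. On three or more outcomes, the continuous divergences that Jeffrey's rule never increases are exactly those of the form $\psi_\tau(D_{KL}(\tau,\omega))$ with $\psi_\tau$ non-decreasing.

Pearl's rule has a matching converse. For a strictly positive predicate $q$, the construction in Lemma 3(1) applies with $\alpha=1$ and $E=q/\operatorname{tr}(\omega q)-1$. A straight segment towards a state of higher validity $\operatorname{tr}(\omega q)$ has positive gain. So the continuous functions of the prediction that Pearl's rule never decreases are exactly the non-decreasing functions of validity.

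## 6 Application to predictive coding

Predictive coding postulates a hierarchy in which predictions travel in one direction and prediction errors in the other. Lemma 4 in the appendix derives such an architecture from composition alone. Every compositional rule has an error signal, and by (E2) this signal passes from level to level linearly, by predicate transformation. If the rule has no cycles, then the signal is a gradient (Lemma 5).

The classical classification also has an observable consequence. For $\alpha>0$, let the evidence in (1) tend to a point observation $y$. The posterior tends to the normalisation of
$$\sigma(x)\cdot c(x)(y)^{1/\alpha}.$$
This is Bayes' rule with an exponent on the likelihood, as used by Grether [9] to describe human judgement. For a compositional learner with $\alpha>0$, this exponent fixes both the response to all soft evidence and the Rényi divergence that is being reduced. Such a learner is Bayesian on point observations precisely when it uses Jeffrey's rule.

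## 7 Concluding remarks

Composition reduces the choice of a classical update rule to one real number, and that number determines the error. In quantum probability, composition and the absence of cycles together determine the rule, and they exclude the orders strictly between $\frac12$ and $1$. Jeffrey's rule extends only if one gives up linearity in the evidence.

We have treated finite-dimensional systems, states with full support, and errors that depend only on evidence and prediction. We make no claim about convergence when a rule is iterated along one fixed channel.

## A Appendix

We prove that statement 2 of Theorem 2 implies statement 3. Fix a compositional rule $U$ without cycles. By Theorem 1 its classical part is $J^\alpha$ for some real $\alpha$.

The proof first finds an error signal, then integrates it to a potential, and then computes the potential from its symmetries. The second part borrows an idea from thermodynamics, where entropy is constructed from the absence of cyclic processes by coupling to auxiliary systems, see [18].

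**Lemma 4.** *$U$ has an error signal $E$ of order $\alpha$. It is covariant under unitary conjugation and equals $E_\alpha$ on commuting pairs of states. This does not use the absence of cycles.*

**Proof.** Fix $\tau,\omega\in\mathcal D(B)$. An *ensemble* for $\omega$ is a channel $e\colon X\to B$ with classical domain, together with a state $\pi$ such that $e(\pi)=\omega$. Put
$$\eta(e,\pi)=E_\alpha(U_e(\pi,\tau),\pi)\in\mathbb R^X.$$
It has mean zero under $\pi$. For a classical channel $k$ with $k(\pi')=\pi$, requirement (U2) and the classical case of (5) give
$$\eta(e\circ k,\pi')=k^*\eta(e,\pi).\tag{10}$$

Choose a full-dimensional simplex in $\mathcal D(B)$ with $\omega$ in its interior. Its vertices and the barycentric coordinates of $\omega$ form an ensemble $(e_0,\pi_0)$ for which $e_0^*$ is bijective. Define $E=E(\tau,\omega)$ by $e_0^*E=\eta(e_0,\pi_0)$. We claim that
$$\eta(e,\pi)=e^*E\quad\text{for every ensemble }(e,\pi)\text{ for }\omega.\tag{11}$$

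Let $n(x)=\varepsilon|x\rangle+(1-\varepsilon)\pi$, so that $n(\pi)=\pi$. For small $\varepsilon>0$ all states $e(n(x))$ lie in the simplex. Hence $e\circ n=e_0\circ k$ for a classical channel $k$, and $k(\pi)=\pi_0$ because barycentric coordinates are unique. The map $n^*$ multiplies functions of mean zero by $\varepsilon$. Both $\eta(e,\pi)$ and $e^*E$ have mean zero. So (10) gives
$$\varepsilon\,\eta(e,\pi)=\eta(e\circ n,\pi)=k^*e_0^*E=n^*e^*E=\varepsilon\,e^*E .$$
This proves (11). In particular $E$ does not depend on the simplex. It is continuous by (U4), since one simplex serves for all nearby $\omega$.

For classical $B$, the identity ensemble gives $E=E_\alpha$, which completes (E1). For (E2), take a simplex ensemble $(e_0,\pi_0)$ for $\sigma$. By (U2) and (11),
$$e_0^*E(U_c(\sigma,\tau),\sigma)=E_\alpha(U_{c\circ e_0}(\pi_0,\tau),\pi_0)=e_0^*c^*E(\tau,c(\sigma)),$$
and $e_0^*$ can be cancelled. For (E3), apply (U3), (4) and (11) to the tensor product of two simplex ensembles.

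Covariance follows from (U1) and (E2). If $\tau$ and $\omega$ commute, let $c$ be the measurement given by rank-one projections in $B$ that diagonalise both. Then $U_c(\omega,c(\tau))=\tau$ by (U1). So $E(\tau,\omega)=c^*E_\alpha(c(\tau),c(\omega))=E_\alpha(\tau,\omega)$. $\square$

**Lemma 5.** *For each $\tau$ there is a $C^1$ function $V(\tau,-)$ on states, with $V(\tau,\tau)=0$ and differential $v\mapsto-\operatorname{tr}(vE(\tau,\omega))$. No step increases it. It equals $D_\alpha$ on commuting pairs, and*
$$\operatorname{tr}\big(h\,[E(\tau,\omega),\omega]\big)=0\qquad\text{for all }h\in B\text{ commuting with }\tau.\tag{12}$$

**Proof.** Suppose that the gain of some closed path has a non-zero integral. After reversing the path if necessary, Lemma 3(2) produces a cycle. So all these integrals vanish, and $V$ exists.

Suppose that a step $\omega\rightsquigarrow\omega'$ increases $V$. Lemma 3(2) gives a chain from $\omega'\otimes\rho$ to $\omega\otimes\rho$. But $\omega\otimes\rho\rightsquigarrow\omega'\otimes\rho$ is a step too, by (U3) with the channel from the one-point system that prepares $\rho$. This is again a cycle.

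For commuting states, integration along the segment from $\tau$ to $\omega$ gives $V=D_\alpha$. Finally, let $u$ be a unitary commuting with $\tau$. The functions $V(\tau,u\omega u^*)$ and $V(\tau,\omega)$ have the same differential by covariance, and both vanish at $\tau$. So they are equal. Differentiating along $u=e^{ith}$ gives (12) for self-adjoint $h$, and then for all $h$ by linearity. $\square$

Say that $h\in B$ has *frequency* $r\in\mathbb R$, with respect to $\tau$, if $[\ln\tau,h]=rh$. Such elements span $B$. Frequencies add under tensor products and change sign under adjoints. Equation (12) speaks only about frequency $0$, but through tensor products it constrains every frequency.

Let $\tau_r$ be the diagonal qubit state whose entries have ratio $e^r$. With respect to $\tau_r$ the matrix unit $e_{12}$ has frequency $r$. We also use the following fact several times. If the gradient of a function always commutes with the argument, then the function is invariant under unitary conjugation, since the unitary group of $B$ is connected.

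**Lemma 6.** *If $\alpha=0$ then $V=D_0$.*

**Proof.** Let $h$ and $h'$ have frequencies $r\neq0$ and $-r$, in two systems. Equations (12) and (4), applied to $h\otimes h'$, give
$$\operatorname{tr}(h[E,\omega])\operatorname{tr}(h'\omega')+\operatorname{tr}(h\omega)\operatorname{tr}(h'[E',\omega'])=0 .$$
We can choose the second system to be a qubit with $\operatorname{tr}(h'\omega')\ne0$. Also $\operatorname{tr}(h[\ln\tau,\omega])=-r\operatorname{tr}(h\omega)$. So there is a number $\kappa(r)$, depending only on $r$, with
$$\operatorname{tr}(h[E,\omega])=\kappa(r)\operatorname{tr}(h[\ln\tau,\omega]).$$
The first equation gives $\kappa(-r)=\kappa(r)$, and adjoints give $\kappa(-r)=\overline{\kappa(r)}$. Thus $\kappa=\kappa(r)$ is real, and on the qubit $[E-\kappa\ln\tau_r,\omega]=0$ for all $\omega$.

Therefore $V(\tau_r,\omega)+\kappa\operatorname{tr}(\omega\ln\tau_r)$ is unitarily invariant. On diagonal states it equals $\operatorname{tr}(\omega\ln\omega)+(\kappa-1)\operatorname{tr}(\omega\ln\tau_r)$. Swapping the two entries of $\omega$ shows that $\kappa=1$.

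Now $[E-\ln\tau,\omega]=0$ on every system. So $V(\tau,\omega)+\operatorname{tr}(\omega\ln\tau)$ is unitarily invariant. Each unitary orbit contains a state commuting with $\tau$, where the value is $\operatorname{tr}(\omega\ln\omega)$. $\square$

For $\alpha=1$ a second candidate will appear, namely Keyl's rate function [16], see also [1]:
$$D_1^-(\tau,\omega)=\operatorname{tr}(\tau\ln\tau)-\int_0^\infty\ln{\det}_s(\omega)\,ds .$$

**Lemma 7.** *If $\alpha\ne0,1$ then $V=D_\alpha$. If $\alpha=1$ then either $V=D_1$ on all systems, or $V=D_1^-$ on all systems.*

**Proof.** Put $G=1+\alpha E$ and $K=G\omega$. By (E3), $K$ is multiplicative under tensor products. For positive definite $x$ put
$$F(x)=\ln\operatorname{tr}x-\alpha V(\tau,\omega),\qquad\omega=x/\operatorname{tr}x .$$
Its gradient is $G(\tau,\omega)/\operatorname{tr}x$. For $x$ commuting with $\tau$, Lemma 5 gives
$$F(x)=\tfrac1\beta\ln\operatorname{tr}(\tau^\alpha x^\beta)\quad(\alpha\ne1),\qquad F(x)=\operatorname{tr}\big(\tau(\ln x-\ln\tau)\big)\quad(\alpha=1).\tag{13}$$

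*(a) A relation that determines $F$.* Suppose that, for a given $\tau$ and a real $\delta$,
$$\operatorname{tr}(hK)=e^{-\delta r}\operatorname{tr}(hK^*)\qquad\text{for all }\omega,\text{ all }r,\text{ and all }h\text{ of frequency }r.\tag{14}$$
This says that $K\tau^\delta=\tau^\delta K^*$. Equivalently, the gradient of $\tilde F(y)=F(\tau^{-\delta/2}y\,\tau^{-\delta/2})$ commutes with $y$. So $\tilde F$ is unitarily invariant.

By (13), for $y$ commuting with $\tau$ we have $\tilde F(y)=\frac1\beta\ln\operatorname{tr}(\tau^{\alpha-\beta\delta}y^\beta)$ if $\alpha\ne1$. If $\alpha=1$, it equals $\operatorname{tr}(\tau\ln y)$ plus a constant. There are two consequences.

* If (14) holds for a qubit state $\tau_r$ with $r\ne0$, then $\alpha\ne1$ and $\delta=\gamma$. To see this, swap the diagonal entries of $y$.
* If $\alpha\ne1$ and (14) holds with $\delta=\gamma$, then $\tilde F(y)=\frac1\beta\ln\operatorname{tr}y^\beta$ for all $y$. Hence $V(\tau,-)=D_\alpha(\tau,-)$.

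*(b) One ratio for each frequency.* Let $S_r\subseteq\mathbb C^2$ be the set of pairs $(\operatorname{tr}(hK),\operatorname{tr}(hK^*))$, for all systems, all $\tau,\omega$, and all $h$ of frequency $r$. Tensor products give $S_r\cdot S_s\subseteq S_{r+s}$, with coordinatewise multiplication. Adjoints show that $(a,b)\in S_r$ implies $(\bar b,\bar a)\in S_{-r}$. By (12), the pairs in $S_0$ have equal entries. Hence
$$a\,\overline{b'}=b\,\overline{a'}\qquad\text{for all }(a,b),(a',b')\in S_r .$$

Let $r\ne0$. The qubit state $\tau_r$ with $h=e_{12}$ contributes a non-zero pair for some $\omega$. Otherwise (14) would hold for $\tau_r$ with every $\delta$, contradicting (a). The last equation now shows that $S_r$ consists of the complex multiples of one non-zero real pair $(a_r,b_r)$. Since $(a_{r/2}^2,b_{r/2}^2)\in S_r$, we may take $a_r,b_r\ge0$.

If both are positive, write $a_r/b_r=e^{-\delta r}$. Then (14) holds for $\tau_r$. So (a) yields
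$$a_r,b_r>0\quad\Longrightarrow\quad\alpha\ne1\ \text{ and }\ a_r/b_r=e^{-\gamma r}.\tag{15}$$

*(c) The case $\alpha\ne1$.* Take a non-diagonal qubit state $\omega$. It commutes with $\tau_0=\frac12\cdot1$, and there $K=\omega^\beta/\operatorname{tr}\omega^\beta$ has non-zero off-diagonal entries. By continuity of $E$, for all small $r$ the set $S_r$ contains a pair with two non-zero entries. Taking powers gives the same for all $r$. By (15), relation (14) holds with $\delta=\gamma$ on every system. So $V=D_\alpha$.

*(d) The case $\alpha=1$.* By (15), exactly one of $a_r,b_r$ is non-zero for each $r>0$. Both alternatives are open conditions on $r$, because they are witnessed on the qubit $\tau_r$ and $E$ is continuous. So one alternative holds for all $r>0$.

Let $\mathfrak n$ be the span of the elements of positive frequency. These are the strictly block upper triangular elements of $B$, when the eigenvalues of $\tau$ are listed in decreasing order. Each $n\in1+\mathfrak n=\exp\mathfrak n$ preserves the spaces $\{\tau>s\}$ and has determinant $1$ on them.

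Suppose $b_r=0$ for all $r>0$. For $h\in\mathfrak n$ the derivative of $F(e^{th}x\,e^{th^*})$ is $2\operatorname{Re}\operatorname{tr}(hK^*)=0$. Thus $F(nxn^*)=F(x)$ for $n\in1+\mathfrak n$. The function $-D_1(\tau,x)$ has the same invariance, and by (13) it agrees with $F$ when $x$ commutes with $\tau$. By block Cholesky factorisation, every positive definite element has the form $nxn^*$ with such an $x$. So $V=D_1$.

If instead $a_r=0$ for all $r>0$, then $F(n^*xn)=F(x)$, and the same argument gives $V=D_1^-$. $\square$

It remains to discard the candidates that can overshoot.

**Lemma 8.** *It is impossible that $\frac12<\alpha<1$, and impossible that $\alpha=1$ and $V=D_1^-$.*

**Proof.** In both cases we construct a step that increases $V$, contradicting Lemma 5. By (E2) the posterior $\sigma'$ solves $G(\sigma',\sigma)=R$, where $R=c^*G(\tau,c(\sigma))$. Put $x=\sigma^{1/2}R^{1/2}$.

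For $\alpha<1$ we have $G=G_\alpha$. The identity $(xx^*)^{1+\gamma}=x(x^*x)^\gamma x^*$ gives
$$\sigma'\propto\big(R^{1/2}(R^{1/2}\sigma R^{1/2})^\gamma R^{1/2}\big)^{1/\gamma}.$$
For $V=D_1^-$, differentiation as in (3) gives $G(\tau,\omega)=\omega^{-1/2}(\omega^{1/2}\star\tau)\,\omega^{-1/2}$. Since $xx^*=x\star(x^*x)$,
$$\sigma'=\sigma^{-1/2}\star(xx^*)=R^{1/2}\star(R^{1/2}\sigma R^{1/2}).$$
Both formulas extend continuously to singular $\sigma$, as long as $R>0$. Both send a pure state $\psi$ to the pure state along $R\psi$. We build an example on the boundary and then perturb it.

For $\lambda>1$ take
$$R=\operatorname{diag}\Big(\lambda,\frac{\lambda}{\lambda+1}\Big),\qquad\psi=\big(\lambda^{-1},\sqrt{1-\lambda^{-2}}\big),\qquad m_j=\langle\psi,R^j\psi\rangle .$$
Then $m_1=1$, $m_2<2$ and $m_3>\lambda$. Since $\alpha>\frac12$, we can choose $\lambda$ so large that
$$w:=m_2^2/m_3<1\qquad\text{and}\qquad m_2^{3\alpha-1}m_3^{1-2\alpha}<1 .$$
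Let $\Pi_1$ project onto $R^{3/2}\psi$, let $\Pi_2=1-\Pi_1$, and put $\varepsilon=1/(2\lambda)$. Let $c$ be the measurement with three outcomes and effects
$$M_0=1-\varepsilon R,\qquad M_y=\varepsilon R^{1/2}\Pi_yR^{1/2}\quad(y=1,2).$$

The prior $\psi$ predicts $\omega=(1-\varepsilon,\ \varepsilon w,\ \varepsilon(1-w))$. Take evidence $\tau=(0,w,1-w)$. The classical formula gives $G(\tau,\omega)=(0,\varepsilon^{-1},\varepsilon^{-1})$, so that indeed $c^*G=R$. The posterior is the pure state $R\psi/\sqrt{m_2}$. Its prediction $\omega'$ has $\omega'(1)=\varepsilon m_3/m_2$ and $\omega'(2)=0$.

For $\alpha<1$ this gives
$$Q_\alpha(\tau,\omega')=\varepsilon^\beta\,m_2^{3\alpha-1}m_3^{1-2\alpha}<\varepsilon^\beta=Q_\alpha(\tau,\omega).$$
As $\alpha(\alpha-1)<0$, the divergence has increased. For $\alpha=1$ the Kullback-Leibler divergence goes from $\ln(1/\varepsilon)$ to infinity.

Now replace the prior and the evidence by nearby states with full support. The operator $R$, the posterior and both predictions vary continuously. So does the initial divergence, because $\omega$ has full support. The final divergence is lower semicontinuous. The increase therefore persists, and on the classical output system this divergence is $V$. $\square$

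**Proof of Theorem 2, from 2 to 3.** By Lemmas 6, 7 and 8 we have $\alpha\notin(\frac12,1)$ and $V=D_\alpha$ on all systems. Comparing differentials shows that $E-E_\alpha$ is a multiple of the unit. Both terms have mean zero in $\omega$, so $E=E_\alpha$. Then (E2) is equation (5), whose solution is unique. Hence $U=J^\alpha$. $\square$
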